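# WHEN DO INCREASING RETURNS LOCK IN THE WRONG TECHNOLOGY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a Bayesian decision-maker, with discount factor δ, who chooses among technologies whose payoffs are high or low at random and improve with use. Agliardi (1991) argues that stronger learning effects make lock-in to an inferior technology more likely. We find the exact scope of this claim for technologies that are a priori independent and identical, under a fixed tie-breaking rule. Adding a common bounded, non-decreasing gain g(n) to the learning curves weakly worsens the distribution of the monopolist's quality, for all priors with positive continuous density, all initial curves and all true qualities, if and only if g(n+1) ≥ (1−δ)Σₖδᵏg(n+k) for every n. All concave gains qualify exactly when δ ≤ 1/2. When the condition fails, there are priors and curves for which stronger learning strictly reduces the probability of inferior lock-in. For dissimilar technologies and correlated priors we give conditions for monopoly that hold at every discount factor.

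## 1. INTRODUCTION

This paper asks how the strength of increasing returns affects the quality of the technology that ends up with the market.

Arthur (1989) showed that increasing returns can lock myopic adopters in to an inferior technology. Rothschild (1974) showed that a Bayesian who experiments optimally can make the same mistake under constant returns; see also Banks and Sundaram (1992) and Brezzi and Lai (2000). Cowan (1991) and Agliardi (1991) combine the two mechanisms. Agliardi's Propositions 1 and 2 state that, for small discount factors, the less dispersed technology obtains a monopoly with positive probability, whether or not it is superior. Her Proposition 3 states that stronger learning effects make the wrong outcome more likely. The argument for it is that a technology's allocation index rises with its returns. This leaves open what happens when all technologies learn faster, since all the indices then rise together.

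Later work has concentrated on bounds and limits. Banihashem et al. (2023) bound the probability that myopic agents fail to learn. Zhou, Li and Wang (2026) obtain asymptotic lock-in probabilities for regularized greedy rules. Metelli et al. (2022) bound the regret of algorithms for arms that improve with use. Fudenberg and He (2026) show that the regret of optimal Bayesian behaviour vanishes uniformly as patience grows. We know of no exact comparison between the lock-in probabilities generated by two learning curves at a given discount factor.

Our main result, Proposition 3, provides one. It concerns any number of technologies that are a priori independent and identical, and a common additive strengthening of their learning curves. If the gain is sufficiently front-loaded, the monopolist's quality falls in the sense of first-order stochastic dominance, whatever the true qualities are. The condition is also necessary: without it, even the prior probability of inferior lock-in can strictly fall. Such reversals occur under every admissible prior, for suitable concave curves, once the decision-maker is patient enough (Proposition 5).

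The symmetry requirement departs from Agliardi's model, in which one technology is more dispersed than the other. We show that her claim can fail at given true qualities under that assumption, and we prove a single-crossing version for an uncertain technology facing a known rival (Proposition 4).

Three tools are borrowed. The running minimum of an index is the prevailing charge of Weber (1992), and it is also used by Zhou, Li and Wang (2026). We compare such minima in the accuracy order of Lehmann (1988). We do so by counting sign changes, in the manner of Karlin (1968); for total positivity in sequential testing, see Brown and Greenshtein (1992).

Section 2 sets out the model. Section 3 extends the monopoly results to all discount factors. Section 4 contains the main result, and Section 5 concludes.

## 2. THE MODEL

There are K ≥ 2 technologies, called A and B when K = 2. One is adopted in each period. The decision-maker maximizes expected payoff discounted by δ ∈ (0,1). Table 1 gives the return to a technology that has been adopted n times before. Given the Πᵢ, all outcomes are independent.

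**TABLE 1. Returns to technology i**

| Outcome | Payoff | Probability |
|---|---|---|
| high | Hᵢ(n) | Πᵢ |
| low | Lᵢ(n) | 1 − Πᵢ |

*Assumption 1.* Hᵢ and Lᵢ are bounded and non-decreasing, and Hᵢ(n) > Lᵢ(n) for every n, including the limit n = ∞.

*Assumption 2.* The prior on (Π₁,…,Π_K) has a continuous, strictly positive density on [0,1]^K.

These hold throughout, except that Π_B is known in Proposition 4. The next assumption is used only where stated.

*Assumption 3.* All technologies have the same curves H and L, and the Πᵢ are independent and identically distributed under the prior.

### 2.1. PRELIMINARIES

The true value θᵢ ∈ (0,1) of Πᵢ is the *quality* of i, and P_θ denotes probability given the true values. We regard each technology's sequence of outcomes as drawn in advance. Put

$$r_i(n,\theta)=\theta H_i(n)+(1-\theta)L_i(n).$$

A technology has a *monopoly* if it is adopted at all but finitely many dates. Lock-in is *wrong* if the monopolist does not maximize rᵢ(∞,θᵢ). Under Assumption 3 this means that it does not have the highest quality.

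Let Δ be the length of an interval containing all payoffs. For a bounded sequence f, write

$$\tilde f(n)=(1-\delta)\sum_{k\ge0}\delta^k f(n+k).$$

Suppose i has produced sᵢ highs in nᵢ adoptions, and let mᵢ = (sᵢ+1)/(nᵢ+2). Let R be the ratio of the maximum of the prior density to its minimum. The posterior density is at most R times the one obtained from a uniform prior. Under the latter, Πᵢ has mean mᵢ and variance at most 1/(4(nᵢ+3)). Hence, after every history,

$$E\,|\Pi_i-m_i|\le e(n_i),\qquad\text{where } e(n)=R/\sqrt{n+1}.\tag{1}$$

### 2.2. THE OPTIMAL CHOICE

Let W be the optimal continuation value after a history, multiplied by 1−δ. Since any technology j can be adopted forever,

$$W\ge \tilde L_j(n_j)\quad\text{and}\quad W\ge r_j(n_j,m_j)-\Delta e(n_j).\tag{2}$$

**Lemma 1.** *If adopting i is optimal, then W ≤ rᵢ(∞,mᵢ) + Δe(nᵢ)/(1−δ).*

*Proof.* Drop the subscript i. Let J₁ and J₀ be the normalized values, given all the true parameters, of optimal continuation plans after a high and after a low outcome of i. Taking expectations under the current posterior,

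$$W=(1-\delta)E\,r(n,\Pi)+\delta E[\Pi J_1+(1-\Pi)J_0].$$

The decision-maker could instead start one of these plans at once, choosing the first with probability m. Replacing Π by m costs at most Δe(n), because |J₁−J₀| ≤ Δ. Having one less unit of experience with i costs at most

$$(1-\delta)E\sum_{k\ge0}[r(n+k+1,\Pi)-r(n+k,\Pi)]=(1-\delta)E[r(\infty,\Pi)-r(n,\Pi)].$$

So E[ΠJ₁+(1−Π)J₀] exceeds W by at most the sum of these two costs. Substituting gives (1−δ)W ≤ (1−δ)E r(∞,Π) + δΔe(n). Now apply (1). □

When the Πᵢ are independent under the prior, each technology can be studied separately. Its *state* is z = (n,s), and we call n the *row* of z. Let p(z) be the posterior mean of Π, and let r(z) = r(n,p(z)). Under the decision-maker's beliefs the state follows a Markov chain (Z_k), which moves to (n+1,s+1) with probability p(z) and to (n+1,s) otherwise. The allocation index is

$$G(z)=\sup_{\tau\ge1}\frac{E_z\sum_{k<\tau}\delta^k r(Z_k)}{E_z\sum_{k<\tau}\delta^k},\tag{3}$$

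where τ ranges over stopping times, possibly infinite.

We use the index theorem (Gittins, 1979; Gittins, Glazebrook and Weber, 2011, Chapter 2). For independent Markov arms with bounded rewards, it is optimal always to choose an arm of greatest index. Moreover, the supremum in (3) is attained by

$$\tau_z=\min\{k\ge1:G(Z_k)<G(z)\}.$$

A *strengthening* is a bounded non-decreasing sequence g. To *add* it is to replace H, L by H+g, L+g; the new index is denoted G_g. Part (a) of the next lemma is standard.

**Lemma 2.**

*(a) G(n,s) < G(n,s+1) and G(n,s) < G(n+1,s+1). If H and L are constant from row n on, then also G(n+1,s) < G(n,s).*

*(b) maxₛ |G(n,s) − r(∞,s/n)| → 0 as n → ∞. Under P_θ, almost surely, G(Z_n) converges to r(∞,θ) and is below this limit for some n.*

*(c) g(n) ≤ G_g(n,s) − G(n,s) ≤ g̃(n).*

*Proof.*

STEP 1. A high outcome strictly raises the posterior mean and a low one strictly lowers it. So, in each of the three kinds of pair in (a), the state claimed to be better has strictly greater p and r. Each kind of pair is preserved when both states receive the same outcome. Let

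$$Q_\lambda(z)=\sup_{\tau\ge1}E_z\sum_{k<\tau}\delta^k(r(Z_k)-\lambda)=r(z)-\lambda+\delta E_z\max\{Q_\lambda(Z_1),0\}.$$

Value iteration shows that Q_λ is strictly greater at the better state, first for pairs within a row and then, using this, for the other two kinds. Since G(z) is the unique zero of the decreasing function λ ↦ Q_λ(z), part (a) follows.

STEP 2. By (1) and (3),

$$r(n,m)-\Delta e(n)\le G(n,s)\le r(\infty,m)+\Delta e(n)/(1-\delta).$$

For the lower bound take τ = 1. For the upper bound, dominate each r(Z_k) − r(∞,m) by the conditional expectation of Δ|Π−m|, and note that the denominator in (3) is at least 1. These bounds give the convergence statements. By the law of the iterated logarithm, lim inf √n(m−θ) = −∞ almost surely. As r(∞,·) has positive slope, this completes (b).

STEP 3. For fixed τ, adding g raises the ratio in (3) by

$$\frac{\sum_k\delta^kP_z(\tau>k)\,g(n+k)}{\sum_k\delta^kP_z(\tau>k)}.\tag{4}$$

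This is at least g(n). It is at most g̃(n) by Chebyshev's sum inequality, since P_z(τ>k) is non-increasing in k and g is non-decreasing. □

## 3. WHEN IS A MONOPOLY REACHED?

In this section the technologies may differ and the prior may be correlated, so the index theorem is not available. The arguments follow the line of Rothschild (1974), with Lemma 1 taking the place of a restriction on δ.

**PROPOSITION 1.** *If the numbers rᵢ(∞,θᵢ) are distinct, then under any optimal strategy some technology obtains a monopoly, P_θ-almost surely.*

*Proof.* Suppose i and j are both adopted infinitely often, with rᵢ(∞,θᵢ) < rⱼ(∞,θⱼ). By (2) and the strong law of large numbers, lim inf W ≥ rⱼ(∞,θⱼ). By Lemma 1, lim sup W ≤ rᵢ(∞,θᵢ) along the dates at which i is adopted. This is a contradiction. □

**PROPOSITION 2.** *Let K = 2 and L_A(∞) < L_B(∞). Let n\* be the least n with L̃_B(n) > L_A(∞). For any δ ∈ (0,1) and any optimal strategy, exactly one of the following holds:*

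*(a) for every θ, B is almost surely adopted fewer than n\* times;*

*(b) for every θ, B obtains a monopoly with positive probability.*

*In particular, (b) holds if n\* = 0.*

*Proof.* Suppose (a) fails. Then some finite history with n_B ≥ n\* has positive probability under one θ, and hence under all. From that history on, W ≥ L̃_B(n\*) > L_A(∞) by (2).

Choose N so large that, after N further low outcomes of A, the bound of Lemma 1 for A is below L̃_B(n\*). With conditional probability (1−θ_A)^N, the next N outcomes of A are all low. In that event A is adopted at most N more times. □

Alternative (a) does occur under Agliardi's assumptions. Take constant returns with H_A > H_B > L_B > L_A, and a prior under which A has the greater expected payoff. Here n\* = 0, so B wins with positive probability even when A is truly superior.

Now add the strengthening g(0) = 0, g(n) = C for n ≥ 1, with C > (H_A−L_A)/(1−δ). Switching to an untried technology loses C and can recover at most (H_A−L_A)/(1−δ). So A is chosen first and kept forever. When A is superior, stronger learning has reduced the probability of wrong lock-in to zero.

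Stronger learning can therefore help simply by protecting the right favourite. Assumption 3 removes this effect.

## 4. STRONGER LEARNING AND THE "WRONG" TECHNOLOGY

Under Assumption 3 we consider the following optimal strategy. Adopt a technology of greatest index. Break ties in favour of the most used technology, and break remaining ties by independent uniform lots U₁,…,U_K drawn at the start. We shall see that this produces a monopoly almost surely, for every θ.

Call a strengthening *front-loaded* if

$$g(n+1)\ge\tilde g(n)\quad\text{for all } n\ge0.\tag{5}$$

**PROPOSITION 3.** *Fix δ ∈ (0,1) and a strengthening g. The following statements are equivalent.*

*(i) g is front-loaded.*

*(ii) For every K, all curves and priors satisfying Assumptions 1–3, every θ ∈ (0,1)^K and every c ∈ (0,1), adding g does not raise the P_θ-probability that the monopolist's quality exceeds c.*

*(iii) For K = 2 and all curves and priors satisfying Assumptions 1–3, adding g does not reduce the prior probability of wrong lock-in.*

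Take c just below the highest quality in (ii). This shows that adding g does not reduce the probability of wrong lock-in at any θ, so (ii) implies (iii). It also follows that, for front-loaded g, the probability of wrong lock-in under H+κg, L+κg is non-decreasing in κ ≥ 0. The other two implications are proved in Sections 4.1 and 4.2.

**Corollary.** *Statement (ii) holds for every concave strengthening if and only if δ ≤ 1/2.*

*Proof.* If g is concave, then g̃(n) ≤ g(n) + [g(n+1)−g(n)]δ/(1−δ), which gives (5) when δ ≤ 1/2. If δ > 1/2, then g(n) = min{n,N} violates (5) at n = 0 for large N. □

For any δ, a gain realized entirely after the first adoption is front-loaded. The exponential curve g(n) = −ρⁿ, with 0 < ρ < 1, is front-loaded exactly when δ(1+ρ) ≤ 1.

### 4.1. FRONT-LOADED LEARNING

A *ranking* is a strict total order ≺ on states with two properties:

- (n,s) ≺ (n,s+1) whenever s < n;
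- for every θ, the path (Z_n) from (0,0) has a least state M, P_θ-almost surely.

By Lemma 2(a) and (b), ordering states by their index, with ties in favour of the later row, gives a ranking.

Each ranking defines a strategy: adopt the technology whose pair (state, Uᵢ) is lexicographically greatest. Under this strategy the technology i with the greatest pair (Mᵢ,Uᵢ) obtains a monopoly. Indeed, a rival j that reaches Mⱼ is beaten by i at every later date.

We say that ≺′ *favours experience more than* ≺ if z ≺ z′ implies z ≺′ z′ whenever z′ is in a later row than z.

A *cut* of ≺ is a function φ from states to [0,1] such that z ≺ z′ implies φ(z) = 0 or φ(z′) = 1. Put

$$S_\varphi(\theta)=E_\theta\prod_{n\ge0}\varphi(Z_n).$$

This is the probability of surviving forever when a technology in state z is retained with probability φ(z).

**Lemma 3.** *Let ≺′ favour experience more than ≺, and let φ, φ′ be cuts of ≺, ≺′ respectively. There are no θ < θ′ with S_φ(θ) > S_φ′(θ) and S_φ(θ′) < S_φ′(θ′).*

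*Proof.* We proceed in three steps.

STEP 1. *There is n₀ ≤ ∞ such that φ ≥ φ′ on rows n < n₀ and φ ≤ φ′ on rows n ≥ n₀.*

Suppose φ(z) < φ′(z) and φ(z′) > φ′(z′). Since φ(z) < 1 and φ(z′) > 0, we have z ≺ z′. Since φ′(z) > 0 and φ′(z′) < 1, we have z′ ≺′ z. The rankings agree within rows and ≺′ favours experience more, so z is in a strictly later row than z′. Take n₀ to be the first row containing a state with φ < φ′, or ∞ if there is none.

STEP 2. Let w_n(s) be the sum, over all paths from (0,0) to (n,s), of the product of φ along the path. Set w_n(s) = 0 for s outside {0,…,n}. Then

$$w_n(s)=\varphi(n,s)b_n(s),\qquad b_n(s)=w_{n-1}(s-1)+w_{n-1}(s),\qquad b_0(0)=1.$$

Define w′_n and b′_n from φ′ in the same way. Call a sequence d *upcrossing* if there are no s < t with d(s) > 0 > d(t). We claim that *w_n − w′_n is upcrossing for every n.*

For n < n₀ the difference is non-negative. Let n ≥ n₀ and argue by induction. If d is upcrossing, so is s ↦ d(s−1)+d(s). Hence b_n − b′_n is upcrossing; for n = 0 it is zero.

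Suppose w_n(s) > w′_n(s). Then φ(n,s) > 0, and b_n(s) > b′_n(s) because φ ≤ φ′ on this row. For s < t ≤ n the cut property gives φ(n,t) = 1, and so φ′(n,t) = 1. Therefore

$$w_n(t)-w'_n(t)=b_n(t)-b'_n(t)\ge0,$$

which proves the claim.

STEP 3. Let d = w_N − w′_N. With the products truncated at row N, the difference S_φ(θ) − S_φ′(θ) becomes

$$(1-\theta)^N\sum_s d(s)\,t^s,\qquad t=\theta/(1-\theta).$$

Choose j with d(s) ≤ 0 for s < j and d(s) ≥ 0 for s ≥ j. Then Σₛ d(s)t^(s−j) is non-decreasing in t. So the truncated difference cannot be positive at θ and negative at some θ′ > θ. If the lemma failed, both strict inequalities would hold for large N. □

**Lemma 4.** *Let ≺′ favour experience more than ≺. For all K, θ and c ∈ (0,1), the P_θ-probability that the monopolist's quality exceeds c is no greater under ≺′ than under ≺.*

*Proof.*

STEP 1. Consider a single technology with least state M and lot U. On the event M = z, define

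$$V=P_c(M\prec z)+U\,P_c(M=z),$$

where P_c is the law at quality c. Then V is a non-decreasing function of (M,U).

The open intervals I_z = (P_c(M≺z), P_c(M⪯z)) are disjoint and have total length 1. So V is uniform under P_c, and their union is dense in [0,1]. For v ∈ I_z, the event V > v has the form {M ≻ z} ∪ {M = z, U > u}. Hence P_θ(V>v) = S_φ(θ) for all θ, where φ is the cut equal to 1 above z, to 1−u at z, and to 0 below z.

Define V′ from ≺′ in the same way.

STEP 2. *V is stochastically at least as large as V′ when θ > c, and at most as large when θ ≤ c.*

Let θ > c, and take v < v′ in the dense sets belonging to V and V′ respectively. Then P_c(V>v) = 1−v > 1−v′ = P_c(V′>v′). Lemma 3 gives P_θ(V>v) ≥ P_θ(V′>v′). Letting v and v′ decrease to any common limit in [0,1) proves the first assertion. For θ < c use v > v′ instead. For θ = c both variables are uniform.

STEP 3. *V and V′ have no atoms when θ ≤ c.*

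The probability P_θ(M=z) is the product of two factors. The first is the probability of reaching z through states above z, which is positive for all θ or for none. The second is the probability of staying above z afterwards. It is non-decreasing in θ, by coupling the outcomes and using the order within rows. Thus P_θ(M=z) > 0 implies P_c(M=z) > 0, and U spreads the mass over I_z. The same applies to V′.

STEP 4. We may assume that both {i : θᵢ > c} and its complement are non-empty. By Step 3 and independence, the maxima of the Vᵢ over these two sets are almost surely different. So the monopolist's quality exceeds c precisely when

$$\max_{\theta_i>c}V_i>\max_{\theta_j\le c}V_j,$$

up to a null set, and likewise under ≺′. The variables are independent across technologies. By Step 2, passing from V to V′ stochastically lowers the left side and raises the right side. □

*Proof that (i) implies (ii).* Let z be in row n and z′ in row n′ > n. By Lemma 2(c) and (5),

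$$G_g(z)-G(z)\le\tilde g(n)\le g(n+1)\le g(n')\le G_g(z')-G(z').$$

So G(z) ≤ G(z′) implies G_g(z) ≤ G_g(z′). The new ranking favours experience more than the old one, and Lemma 4 applies. □

Lemma 4 does not require optimal behaviour. Myopic Bayesians rank states by r(z), which obeys the bounds in Step 2 of Lemma 2 and rises by exactly g(n). For them, (ii) holds for every strengthening.

Lemma 3 also gives a result for dissimilar technologies.

**PROPOSITION 4.** *Let A be uncertain and Π_B known, with any curves satisfying Assumption 1, and let index ties go to A. Add a front-loaded strengthening to A, and replace B's curves by any others satisfying Assumption 1. Then every quality θ_A at which A's probability of monopoly strictly rises lies below every quality at which it strictly falls.*

*Proof.* The index of B is the discounted average of its future expected payoffs, which is non-decreasing in n_B. So A obtains a monopoly exactly when its index never falls below B's initial index λ. The indicators of {G ≥ λ} and {G_g ≥ λ′}, where λ′ is B's new initial index, are cuts of A's two rankings. The second ranking favours experience more, as shown above. Apply Lemma 3. □

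### 4.2. WHEN STRONGER LEARNING HELPS

A gain that arrives late is worth most to a technology that is expected to stay in use. This may be the less experienced one, and the comparison above can then be reversed. For a state z, let ⟨g⟩_z denote the average (4) with τ = τ_z.

**Lemma 5.** *Fix δ, a prior satisfying Assumptions 2 and 3, and n ≥ 0. Put x = (n,0) and y = (n+1,0).*

*(a) For every sufficiently small ε > 0 there are curves with the following properties:*

- *H is concave and increases to 0, with H(0) ≥ −2ε;*
- *L(k) = −a for k ≤ n and L(k) = −1 for k > n, where a > 1;*
- *G(x) = G(y), and no other two states have equal indices.*

*(b) For such curves and a strengthening g, suppose that G(k,0) > G(x) for all k < n and that ⟨g⟩_x > ⟨g⟩_y. Then, for K = 2 and all small κ > 0, adding κg strictly reduces the prior probability of wrong lock-in.*

*Proof.* Three facts follow from (3). An index changes by no more than the largest change in payoffs. G(z) does not depend on payoffs in earlier rows. It depends on payoffs in its own row only through r(z), and it increases in r(z) with slope between 1−δ and 1.

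STEP 1. *Construction.* Let H(k) = −ε4⁻ᵏξ_k, with the ξ_k independent and uniform on [1,2]. Every realization is concave and increasing. For ε = 0 and a = 1, Lemma 2(a) gives G(x) > G(y), and this persists for small ε. Raising a lowers G(x) without bound and leaves G(y) unchanged. So there is a unique a > 1 with G(x) = G(y). It depends only on ξ_n, ξ_{n+1}, ….

Ties within a row are excluded by Lemma 2(a). Take z in row k and z′ in a later row. Vary ξ_k with the other variables fixed, adjusting a accordingly. Then G(z′) does not move. There are three cases.

- If k ≠ n, then G(z) is strictly decreasing in ξ_k.
- If k = n and z ≠ x, then r(x) stays fixed, because G(x) = G(y) does. Now r(z) = γr(x) + (1−γ)H(n), where γ = (1−p(z))/(1−p(x)) < 1. So G(z) is again strictly decreasing in ξ_k.
- If z = x and z′ ≠ y, a tie is also a tie between y and z′, which has already been covered.

By Fubini's theorem, each tie other than that of x and y has probability zero. There are countably many pairs, so (a) follows.

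STEP 2. *The limiting ranking.* Using τ_x in (3) gives

$$G_{\kappa g}(x)\ge G(x)+\kappa\langle g\rangle_x.$$

Also G_{κg}(y) is at most G(y) plus κ times the average (4) for the optimal stopping time of the perturbed problem. No state after y ties with y. So that stopping time agrees with τ_y up to any given horizon once κ is small, and the average tends to ⟨g⟩_y. Hence G_{κg}(x) > G_{κg}(y) for small κ.

In the original ranking ≺, the states x ≺ y are adjacent. Let ≺\* be the ranking obtained by interchanging them. Any two states are ordered by G_{κg} as they are by ≺\*, once κ is small. By Lemma 2(b), almost every path has only finitely many states whose index lies within some positive margin of the path's minimum. So, almost surely, the monopolist for small κ is the monopolist under ≺\*.

By dominated convergence, it now suffices to show that wrong lock-in has strictly smaller prior probability under ≺\* than under ≺.

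STEP 3. *Strict improvement.* The ranking ≺ favours experience more than ≺\*. By Lemma 4, wrong lock-in is no more likely under ≺\* at any θ. We need strict inequality on a set of positive measure.

Let σ_j(θ) be the probability that a path started at (n+1,j) always stays above x in ≺. Since (k,0) ≻ x for k < n, the event M = x splits into two parts:

$$\alpha(\theta)=(1-\theta)^n\theta\,\sigma_1(\theta),\qquad \beta(\theta)=(1-\theta)^{n+1}\sigma_0(\theta).$$

These are the probabilities of the parts in which the path avoids y and visits y, respectively. A path through y passes through x, so y is never the least state under ≺. Passing to ≺\* changes the least state only on the second part, from x to y. The probability that A wins therefore rises by

$$\tfrac12\,[\alpha(\theta_A)\beta(\theta_B)-\beta(\theta_A)\alpha(\theta_B)].\tag{6}$$

Coupling gives σ₀ ≤ σ₁. We claim that σ₀(θ) > 0 whenever θ > 1+G(y). Such θ exist, since G(y) < G(n+2,1) ≤ 0.

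To prove the claim, choose θ′ between 1+G(y) and θ. Since r(∞,θ′) = θ′−1, Lemma 2(b) shows that all states (k,s) with k large and s ≥ θ′k have index above G(y). A long run of highs from y leads to such a state while raising the index. After that, the random walk s−θ′k has positive drift, and so it stays non-negative with positive probability.

Thus 0 < β(θ)/α(θ) ≤ (1−θ)/θ for θ > 1+G(y). For each such θ_B, expression (6) is positive for all θ_A > θ_B close enough to 1. These pairs have positive prior probability. □

*Proof that (iii) implies (i).* Suppose g̃(n) > g(n+1) for some n. Subtracting a constant, assume g(0) = 0. Choose ζ > 0 with

$$\zeta<\frac{1-\delta}{4},\qquad \frac{2\zeta g(\infty)}{1-\delta}<\tilde g(n)-g(n+1).\tag{7}$$

STEP 1. *The prior.* Write q_k = 1−p(k,0). We require

$$q_k<\zeta q_n\ \ (k<n),\qquad q_n<\zeta,\qquad q_{n+1}>1-\zeta.\tag{8}$$

Let 1−Π take the values t and 1 with weights proportional to 1 and t^(n+1/2). Then

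$$q_k=\frac{t^{k+1}+t^{n+1/2}}{t^k+t^{n+1/2}}.$$

As t → 0, we have q_k ∼ t for k < n, q_n = √t and q_{n+1} → 1. So (8) holds for small t. These strict inequalities involve finitely many moments. They therefore also hold for some prior with a positive continuous density, which we fix.

Take the curves of Lemma 5(a), with ε < 1/8 so small that G(n+2,0) < G(y). This is possible because the inequality holds at ε = 0, by Lemma 2(a).

STEP 2. *G(k,0) > G(x) for k < n.* Along the chain from y we have −1 ≤ r(Z_k) ≤ −1+p(Z_k), and E_y p(Z_k) = p(y) < ζ. Hence

$$-1\le G(y)\le-1+\zeta/(1-\delta)<-3/4.$$

All payoffs are negative, so G(x) ≤ (1−δ)r(x) ≤ −(1−δ)aq_n. Since G(x) = G(y) ≥ −1, this gives aq_n ≤ 1/(1−δ). For k < n, therefore,

$$G(k,0)\ge r(k,0)\ge-2\varepsilon-aq_k\ge-2\varepsilon-\zeta/(1-\delta)>-1/2>G(x).$$

STEP 3. *⟨g⟩_x > ⟨g⟩_y.* From y, the rule τ_y stops at once after a low outcome. So P_y(τ_y>k) ≤ ζ for k ≥ 1, and

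$$\langle g\rangle_y\le g(n+1)+\zeta g(\infty)/(1-\delta).$$

From x, the rule τ_x continues as long as all outcomes are high. So P_x(τ_x>k) ≥ 1−kζ, and

$$\langle g\rangle_x\ge(1-\delta)\sum_k\delta^k(1-k\zeta)g(n+k)\ge\tilde g(n)-\zeta g(\infty)/(1-\delta).$$

By (7), the second bound exceeds the first.

Lemma 5(b) now shows that adding κg strictly reduces the prior probability of wrong lock-in for some κ > 0. Rescaling payoffs does not alter choices. So adding g itself to the curves H/κ, L/κ has the same effect, and (iii) fails. This completes the proof of Proposition 3. □

The prior just constructed is rather special. With enough patience, no special prior is needed.

**PROPOSITION 5.** *Let K = 2. For every prior satisfying Assumptions 2 and 3 there is δ₀ < 1 with the following property. For each δ ∈ (δ₀,1), there are common concave curves satisfying Assumption 1, and a concave strengthening, such that adding the strengthening strictly reduces the prior probability of wrong lock-in.*

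*Proof.* Take the curves of Lemma 5(a) with n = 0 and ε ≤ 1−δ. Both are concave. Write G(x) = G(y) = −u, p = p(0,0) and q = 1−p.

Say that a path *survives* while its index is at least −u. Let h_k and l_k be the probabilities of surviving k moves from (1,1) and from y = (1,0), respectively. They are positive, because runs of highs survive. Put

$$D_h=\sum_k\delta^kh_k,\quad T_h=\sum_kk\delta^kh_k,\quad D_l=\sum_k\delta^kl_k,\quad T_l=\sum_kk\delta^kl_k.$$

STEP 1. *D_h/D_l → ∞ as δ → 1.* Let d_h(θ) and d_l(θ) be the counterparts of D_h and D_l given Π = θ. Coupling gives d_l ≤ d_h. With expectations under the prior,

$$pD_h=E[\Pi d_h(\Pi)],\qquad qD_l=E[(1-\Pi)d_l(\Pi)].$$

The time τ_y attains (3), and r(k,θ) ≤ −(1−θ) for k ≥ 1. Hence E[(1−Π)²d_l(Π)] ≤ uqD_l. By the Cauchy–Schwarz inequality,

$$(qD_l)^2\le uqD_l\,E\,d_l(\Pi)\le uqD_l\,(qD_l+pD_h).$$

So D_h/D_l ≥ q(1−u)/(pu), and it remains to show that u → 0.

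From y, use the rule that stops at the first low among the next N outcomes and continues forever if there is none. In (3) this gives lim inf G(y) ≥ p(N+1,N) − 1 as δ → 1. By (1), the right side tends to 0 as N → ∞.

STEP 2. *l_k/h_k is non-increasing.* The matrix of surviving transitions from one row to the next is non-negative and bidiagonal, so its 2×2 minors are non-negative. By the Cauchy–Binet formula, the law of s given survival from (1,1) dominates that from y in the likelihood ratio order, in every row. The probability of surviving the next move is non-decreasing in s. Hence h_{k+1}/h_k ≥ l_{k+1}/l_k.

Comparing the mean of k under the two sets of weights on k ≥ 1, we obtain

$$\frac{T_l}{D_l-1}\le\mu:=\frac{T_h}{D_h-1}.$$

Since δᵏh_k ≤ 1, we also have (D_h−1)² ≤ Σ_{k≥1}(2k−1)δᵏh_k. This says that μ ≥ D_h/2.

STEP 3. First compute the averages (4) for the unbounded sequence g(k) = k. By Step 2,

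$$\langle g\rangle_y=1+T_l/D_l\le1+\mu-\mu/D_l.$$

Since P_x(τ_x>k+1) = ph_k + ql_k,

$$\langle g\rangle_x=\frac{\delta p(D_h+T_h)+\delta q(D_l+T_l)}{1+\delta pD_h+\delta qD_l}.$$

With ω = 1/(δp), this is an average, with positive weights, of ⟨g⟩_y and

$$\frac{D_h+T_h}{D_h+\omega}\ge\mu-\frac{\mu(\omega+1)}{D_h}.$$

The last quantity exceeds ⟨g⟩_y by at least (μ/D_h)(D_h/D_l−ω−1) − 1. This is positive once D_h/D_l > ω+3, which holds for δ near 1 by Step 1.

Thus ⟨g⟩_x > ⟨g⟩_y. The inequality persists for g(k) = min{k,N} with N large, and Lemma 5(b) completes the proof. □

## 5. CONCLUSION

Among technologies that are a priori independent and identical, a front-loaded learning gain never improves the eventual monopolist. It makes early outcomes count for more and later outcomes for less, so that survival becomes a poorer signal of quality. Condition (5) describes exactly the common additive gains for which this conclusion holds regardless of priors and initial curves.

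For policy, the timing of a gain matters as well as its size. Under the same symmetry, a reward for accumulated use cannot improve selection if it is front-loaded. If it arrives late and the decision-maker is patient, it may do so. For two dissimilar technologies that are both uncertain, Section 3 shows that the comparison can fail at given true qualities. We have not characterized the cases in which it survives.
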